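\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dwm}{d_{\mathrm{WM}}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title{Sharp Recovery Rates for Wasserstein Mahalanobis Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein Mahalanobis distance of Wang, Li and Moosm\"uller estimates distances between the latent parameters of probability measures observed through an unknown nonlinear pushforward. Its best existing guarantee is a fourth-order error bound that assumes a third-order expansion of the optimal transport maps. We prove recovery with no assumption on the transport maps, for a class of parametric families on $\R^n$ that includes Gaussians and nondegenerate Gaussian mixtures.

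Suppose that the transformation has a $\theta$-H\"older Jacobian, $0<\theta\le1$, and satisfies polynomial growth bounds. For latent distance $h$ and balanced neighborhoods of radius $\delta$, the normalized squared distance equals $h^2+O(h^{2+2\theta}+\delta^{2\theta}h^2)$. Both exponents are optimal. In particular, a Lipschitz Jacobian suffices for fourth-order recovery. On the same class of transformations, the classical Mahalanobis distance can have the larger error $h^{2+\theta}$. We also prove consistency for every $C^1$ diffeomorphism with polynomially bounded Jacobian.

\emph{Keywords: Mahalanobis distance, optimal transport, latent geometry, weighted Poisson equation}

\emph{MSC: 49Q22, 62H20, 35J15}
\end{abstract}

\tableofcontents

\section{Introduction}

A Mahalanobis distance \cite{Mah} measures a displacement in units set by the covariance of the data. If the covariance is estimated separately near each point, this choice of units can undo an unknown change of coordinates. Singer and Coifman \cite{SC} based their approach to nonlinear independent component analysis on this fact. From the images of small latent balls under a smooth map $f$, they recover a squared latent distance $h^2$ with error $O(h^4)$.

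Wang, Li and Moosm\"uller \cite{WLM1} carried the construction over to data points that are probability measures. Their Wasserstein Mahalanobis distance $\dwm$ is built from the covariance of optimal transport (OT) displacements. In their model, a parameter $m\in\R^d$ determines a measure $\E(m)$ on $\R^n$, such as $\mathcal N(m,\Sigma)$. One observes $f_\sharp\E(m)$ along with the measures generated by parameters within distance $\delta$ of $m$. For two parameters at distance $h$, the quantity $\frac{\delta^2}{d+2}\dwm^2$ should be close to $h^2$.

Two guarantees are available. The main theorem of \cite{WLM1} treats Gaussians with common covariance. In its general case, called $p=2$ there, it requires a smallness condition on the nonlinear part of the displacements. It bounds the normalized error by $O(h^2)$, which is the size of the quantity being estimated. The revised version \cite[Theorem~2]{WLM2} obtains $O(h^4+\delta^2h^2)$, plus sampling terms. It does so by assuming that the OT displacements have a uniform third-order expansion in the parameter, with a fourth-order remainder. That hypothesis is illustrated by point masses and by a Gaussian example in which $f$ acts coordinatewise. For a general $f$ the OT maps have no closed form, and the hypothesis is a regularity statement for a Monge--Amp\`ere equation on all of $\R^n$. We therefore ask:

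\emph{How accurately does $\dwm$ recover latent distances when assumptions are placed only on the latent family and on $f$?}

We determine the rate for transformations with a $\theta$-H\"older Jacobian, $0<\theta\le1$. For neighborhoods with the same second and third moments as a ball, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\frac{\delta^2}{d+2}\,\dwm^2\bigl(f_\sharp\E(m_\alpha),f_\sharp\E(m_\beta)\bigr)
=h^2+O\bigl(h^{2+2\theta}+\delta^{2\theta}h^2\bigr),\qquad h=|m_\alpha-m_\beta|.
\end{equation}
The case $\theta=1$ is the rate of \cite{WLM2}, now without the expansion hypothesis and with two derivatives of $f$ in place of three. The derivatives may also grow polynomially. Thus the map $(x_1+x_2^3,\,x_2-x_1^3)$ from the experiments of \cite{SC,WLM1}, which neither earlier theorem covers, is included. Both exponents in \eqref{eq:intro} are optimal. The relative error $h^{2\theta}$ has no counterpart for point-valued data, where it can be as large as $h^\theta$.

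Related work on linearizing OT starts from Otto's description of tangent vectors as solutions of a weighted Poisson equation \cite{Otto}; see \cite[Chapter~8]{AGS} for the qualitative theory. Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST} recover tangent spaces from covariance operators, for compactly supported families whose gradient velocity fields are assumed to be $C^1$. Linearizations of Brenier maps have been established on the torus \cite{MBNW2} and on bounded uniformly convex domains \cite{GS,CDK}. These results need densities bounded away from zero, and the higher derivatives in \cite{CDK} need correspondingly smoother densities. Our observed densities decay at infinity, need not be log-concave, and are only locally $\theta$-H\"older. For point-valued data on manifolds, truncated local Mahalanobis distances are analyzed in \cite{MSWW}.

Our proof compares the OT displacement with the gradient of a smoothed Poisson solution, a strategy used for random matching in \cite{AGT}. The comparison rests on Peyre's inequality \cite{Pey} and on a known stability estimate for Brenier maps \cite{Gig,MBNW1}. On its own it yields only the relative error $h^\theta$. The main new step is a second expansion, for just the $d$ components of the displacement that are tangent to the family. Its remainder has relative size $h^{2\theta}$, and its quadratic term cancels between the two endpoints as in \cite{SC}.

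Section~\ref{sec:prelim} collects background, and Section~\ref{sec:WM} recalls the definition of $\dwm$. Section~\ref{sec:results} states the results and assumptions and proves the main theorem from a series of lemmas. Section~\ref{sec:sharp} shows optimality. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear map. We set $\langle x\rangle=(1+|x|^2)^{1/2}$. The $\theta$-H\"older seminorm on a set $B$ is $[\,\cdot\,]_{\theta;B}$.

\subsection{Mahalanobis distances in Euclidean space}

A point $x\in\R^d$ with neighbors $x_1,\dots,x_K$ has local covariance $C_x=\frac1K\sum_j(x_j-x)(x_j-x)^\top$. For two points with invertible local covariances, the distance of \cite{SC} is given by
\[
d_M^2(x,x')=\tfrac12(x-x')^\top\bigl(C_x^{-1}+C_{x'}^{-1}\bigr)(x-x').
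\]
The uniform distribution on a ball of radius $\delta$ has covariance $\frac{\delta^2}{d+2}I$, which explains the normalization in \eqref{eq:intro}.

\subsection{Optimal transport and Wasserstein space}

Let $\mathcal P_2(\R^n)$ be the space of probability measures with finite second moment, equipped with the quadratic Wasserstein distance $W_2$. If $\mu,\nu\in\mathcal P_2(\R^n)$ and $\mu$ is absolutely continuous, the optimal coupling is induced by a map $T_\mu^\nu$. It is the unique gradient of a convex function that pushes $\mu$ to $\nu$ \cite[Theorem~2.12]{Vil}. The OT displacement is
\[
g_\mu^\nu=T_\mu^\nu-\id\in L^2(\mu;\R^n).
\]
The next lemma is the only place where optimality enters our upper bounds. It combines the inequality of \cite{Pey} with the stability bound of \cite[Section~3.1]{MBNW1}. We include the short proof in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:compare}
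Let $\mu,\nu\in\mathcal P_2(\R^n)$, with $\mu$ absolutely continuous. Let $v$ be the gradient of a function in $C_c^\infty(\R^n)$, with $|Dv|\le\frac12$, and put $S=\id+v$. If
\[
\Bigl|\int\zeta\,d(\nu-S_\sharp\mu)\Bigr|\le\lambda\,\|\nabla\zeta\|_{L^2(S_\sharp\mu)}\qquad\text{for all }\zeta\in C_c^\infty(\R^n),
\]
then $\|g_\mu^\nu-v\|_{L^2(\mu)}\le2\sqrt3\,\lambda$.
\end{lemma}

\section{Mahalanobis distance in Wasserstein spaces}\label{sec:WM}

Let $\mu\in\mathcal P_2(\R^n)$ be absolutely continuous, with neighbors $\mu_1,\dots,\mu_K$. Its local covariance operator on $L^2(\mu;\R^n)$ is
\[
F_\mu=\frac1K\sum_{j=1}^K g_\mu^{\mu_j}\otimes g_\mu^{\mu_j},\qquad g\otimes g=g\,\langle g,\cdot\rangle .
\]
If a positive semidefinite finite-rank operator $F$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, orthonormal eigenvectors $\varphi_k$, and $\lambda_d>\lambda_{d+1}$, we put $F^\dagger_{(d)}=\sum_{k\le d}\lambda_k^{-1}\varphi_k\otimes\varphi_k$.

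\begin{definition}[{\cite[Definition~1]{WLM2}}]\label{def:WM}
For latent dimension $d$, the Wasserstein Mahalanobis distance is given by
\[
\dwm^2(\mu,\nu)=\frac12\Bigl(\bigl\langle g_\mu^\nu,F^\dagger_{\mu,(d)}g_\mu^\nu\bigr\rangle_{L^2(\mu)}
+\bigl\langle g_\nu^\mu,F^\dagger_{\nu,(d)}g_\nu^\mu\bigr\rangle_{L^2(\nu)}\Bigr).
\]
\end{definition}

\begin{remark}
The definition in \cite{WLM1} uses the full pseudo-inverse. However, the algorithm there truncates as above, and the proof assumes that the covariance has the same rank as its linearization, in which case the two definitions agree. Example~\ref{ex:trunc} shows that truncation is necessary for our theorem.
\end{remark}

The following perturbation bound will reduce $\dwm$ to a computation with $d\times d$ matrices.

\begin{lemma}\label{lem:trunc}
Let $F$ be a positive semidefinite finite-rank operator on a Hilbert space, let $P$ be an orthogonal projection of rank $d$, and put $Q=I-P$. Suppose that
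\[
PFP\succeq c_0P,\qquad\|QFP\|\le C_0t,\qquad\|QFQ\|\le C_0t^2,
\]
where $c_0>0$. There are $t_0,C>0$, depending only on $c_0,C_0,d$, such that for $t\le t_0$ we have $\lambda_d>\lambda_{d+1}$ and, for every $g$,
\[
\bigl|\langle g,F^\dagger_{(d)}g\rangle-\langle Pg,(PFP)^\dagger Pg\rangle\bigr|\le C\bigl(t^2\|g\|^2+t\|g\|\,\|Qg\|\bigr).
\]
\end{lemma}
\begin{proof}
The top eigenspace makes an angle $O(t)$ with the range of $P$, and this affects the corresponding block of the inverse only at order $t^2$. See Appendix~\ref{app:trunc}.
\end{proof}

\section{Approximation results}\label{sec:results}

Let $\Omega\subset\R^d$ be open and convex, and let
\[
\E(m)=e^{-U(x,m)}\,dx,\qquad\mu_m=f_\sharp\E(m),\qquad m\in\Omega,
\]
be the latent and observed probability measures on $\R^n$. The dimensions $d$ and $n$ may differ. Fix $\alpha=\E(m_\alpha)$ and $\beta=\E(m_\beta)$, and write $h=|m_\alpha-m_\beta|$. Let $m_{\alpha_1},\dots,m_{\alpha_N}$ and $m_{\beta_1},\dots,m_{\beta_K}$ be points of $\Omega$ within distance $\delta$ of $m_\alpha$ and $m_\beta$, respectively. All distances below are computed with the neighborhoods generated by these points.

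The main theorem uses three assumptions, stated in Section~\ref{sec:assump}. They concern $f$, the function $U$, and the neighborhoods. They involve constants $\theta,a,A$ and two sampling errors $\eta_2,\eta_3$.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:sample} hold. There are $\eps_0,C>0$, depending only on $n,d,\theta,a,A$, such that for $h,\delta\le\eps_0$ the distance $\dwm(f_\sharp\alpha,f_\sharp\beta)$ is well defined and
\begin{equation}\label{eq:main}
\frac{\delta^2}{d+2}\Bigl|\dwm^2(f_\sharp\alpha,f_\sharp\beta)-d_M^2(m_\alpha,m_\beta)\Bigr|
\le Ch^2\bigl(h^{2\theta}+\delta^{2\theta}+\eta_2h^\theta+\eta_3\delta^\theta\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
\Bigl|\frac{\delta^2}{d+2}\dwm^2(f_\sharp\alpha,f_\sharp\beta)-h^2\Bigr|
\le Ch^2\bigl(h^{2\theta}+\delta^{2\theta}+\eta_2+\eta_3\delta^\theta\bigr).
\end{equation}
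\end{theorem}

The theorems of \cite{WLM1,WLM2} compare $\dwm$ with the Mahalanobis distance between the points $f(m_\alpha)$ and $f(m_\beta)$. The next corollary is the conclusion of \cite[Theorem~2]{WLM2} without its Assumption~B on the OT displacements. The third derivative is needed only for the Euclidean distance.

\begin{corollary}\label{cor:f}
In Theorem~\ref{thm:main}, let $d=n$ and $\theta=1$. Suppose also that $f$ is $C^3$ on $\Omega$ and that $J_f$, $J_f^{-1}$, $D^2f$, $D^3f$ are bounded on $\Omega$. Then, for small $h$ and $\delta$,
\[
\frac{\delta^2}{n+2}\Bigl(\dwm^2(f_\sharp\alpha,f_\sharp\beta)-d_M^2\bigl(f(m_\alpha),f(m_\beta)\bigr)\Bigr)
=O\bigl(h^4+\eta_2h^3+(\delta^2+\delta\eta_3)h^2\bigr).
\]
\end{corollary}

The regularity assumption of \cite{WLM1} puts no bound on $J_f^{-1}$. The following result covers all of those transformations and improves the normalized error from $O(h^2)$ to $o(h^2)$.

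\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions~\ref{as:U} and~\ref{as:sample} hold, and let $f$ be any $C^1$ diffeomorphism of $\R^n$ with $|J_f(x)|\le A\langle x\rangle^A$. Then the left side of \eqref{eq:main} is $o(h^2)$ as $(h,\delta)\to(0,0)$, uniformly over the neighborhoods and over $m_\alpha,m_\beta$ in a compact subset of $\Omega$.
\end{theorem}
\begin{proof}
A compactness argument replaces the elliptic estimates used for Theorem~\ref{thm:main}. See Appendix~\ref{app:cons}.
\end{proof}

\subsection{Technical assumptions}\label{sec:assump}

Fix $\theta\in(0,1]$, $a>0$ and $A\ge1$.

\begin{assumption}\label{as:f}
The map $f$ is a $C^1$ diffeomorphism of $\R^n$, and for $|x-x'|\le1$ its Jacobian satisfies
\[
|J_f(x)|+|J_f(x)^{-1}|\le A\langle x\rangle^A,\qquad|J_f(x)-J_f(x')|\le A\langle x\rangle^A|x-x'|^\theta .
\]
\end{assumption}

\begin{example}
The map $f(x)=(x_1+x_2^3,\,x_2-x_1^3)$ is proper and has $\det J_f=1+9x_1^2x_2^2\ge1$. It is therefore a diffeomorphism of $\R^2$, and it satisfies Assumption~\ref{as:f} with $\theta=1$.
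\end{example}

\begin{assumption}\label{as:U}
The function $U$ belongs to $C^3(\R^n\times\Omega)$, and for all $x$ and $m$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item its partial derivatives of orders one to three are bounded by $A\langle x\rangle^A$;
\item $|U|+|\nabla_mU|\le A\langle x\rangle^a$ and $x\cdot\nabla_xU\ge A^{-1}|x|^a-A$;
\item the Fisher information satisfies $\int\nabla_mU\,\nabla_mU^\top d\E(m)\succeq A^{-1}I$.
\end{enumerate}
\end{assumption}

\begin{example}
On any bounded $\Omega$, the family $\mathcal N(m,\Sigma)$ of \cite{WLM1} satisfies Assumption~\ref{as:U} with $a=2$. More generally, consider a finite Gaussian mixture whose positive weights, means and positive definite covariances are smooth functions of $m$ near the compact set $\overline\Omega$. Then $e^{-U}=\sum_ke^{-U_k}$ with $U_k$ quadratic in $x$. The gradient of $U$ is a convex combination of the gradients of the $U_k$, and its higher derivatives are polynomials in the coefficients of that combination and in the derivatives of the $U_k$. Hence (i) and (ii) hold with $a=2$, and only the nondegeneracy condition (iii) has to be checked.
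\end{example}

We measure sampling errors as in \cite{WLM2}. With $u_j=m_{\beta_j}-m_\beta$, put
\[
\widehat C_\beta=\frac{d+2}{K\delta^2}\sum_{j=1}^Ku_ju_j^\top,\qquad
\eta_{2,\beta}=|\widehat C_\beta-I|,\qquad
\eta_{3,\beta}=\frac1{K\delta^3}\Bigl\|\sum_{j=1}^Ku_j^{\otimes3}\Bigr\|_F\le1 .
\]
Define the same quantities at $\alpha$, and let $\eta_k=\max\{\eta_{k,\alpha},\eta_{k,\beta}\}$.

\begin{assumption}\label{as:sample}
The neighborhoods satisfy $\eta_2\le\frac12$.
\end{assumption}

\begin{remark}
If the neighbors are independent and uniform in the two $\delta$-balls, Hoeffding's inequality gives $\eta_2+\eta_3\le C_d\sqrt{\log(2/\gamma)/\min\{N,K\}}$ with probability at least $1-\gamma$. As in \cite{WLM1,WLM2}, the measures themselves are observed exactly. For Gaussians our constants depend on $\Sigma$ through $A$, and we make no claim of uniformity as $\Sigma\to0$.
\end{remark}

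\subsection{Proof of the main result (Theorem~\ref{thm:main})}\label{sec:proof}

Throughout the proof, positive constants $c,C,\eps_0$ depend only on $n,d,\theta,a,A$ and on any displayed subscripts. When a base point $m$ is fixed, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L^p(\mu_m)$ and $L^2(\mu_m)$. For $y=f(x)$ we write
\[
w(y)=\langle x\rangle,\qquad\rho_m(y)=\frac{e^{-U(x,m)}}{|\det J_f(x)|},\qquad s_m(y)=-\nabla_mU(x,m).
\]
Thus $\rho_m$ is the density of $\mu_m$, and $s_m=\nabla_m\log\rho_m$. We abbreviate $g_m(u)=g_{\mu_m}^{\mu_{m+u}}$.

\paragraph{Bounds on the densities.}
Integrating Assumption~\ref{as:U}(ii) along rays gives $U\ge c\langle x\rangle^a-C$. Hence there is $c_*>0$ with
\begin{equation}\label{eq:tail}
\int e^{c_*w^a}\,d\mu_m\le C .
\end{equation}
Since $f$ grows polynomially, $\mu_m\in\mathcal P_2(\R^n)$. Assumption~\ref{as:U} also gives $|D_m^l\rho_{m'}|\le Cw^Ce^{A|m'-m|w^a}\rho_m$ for $0\le l\le3$, where $D_m$ differentiates in the parameter. Therefore
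\begin{equation}\label{eq:param}
\bigl\|(D_m^l\rho_{m'})/\rho_m\bigr\|_4\le C\qquad(0\le l\le3,\ |m'-m|\le\eps_0).
\end{equation}
Differentiating $\int\rho_m=1$ shows that $\int s_m\,d\mu_m=0$.

Call a function $\sigma$ \emph{moderate} if $|\sigma|\le C_\tau e^{\tau w^a}$ for every $\tau>0$. Powers of $w$ are moderate, as are sums and products of moderate functions. By \eqref{eq:tail}, a moderate function satisfies $\|\sigma\|_p\le C_p$ for all $p<\infty$ and all $m$.

We next choose a length scale $r=c_1w^{-A_1}\le1$ on which the density varies little. Since $|\nabla w|\le Aw^A$, the function $r$ is $\frac1{16}$-Lipschitz if $A_1\ge A$ and $c_1$ is small. On $B_y=B(y,8r(y))$ we then have
\begin{equation}\label{eq:scale}
\tfrac12r(y)\le r\le\tfrac32r(y),\qquad\tfrac12w(y)\le w\le2w(y).
\end{equation}
So $f^{-1}$ is $A(2w(y))^A$-Lipschitz on $B_y$, and $f^{-1}(B_y)$ has diameter at most one for small $c_1$. By Assumptions~\ref{as:f} and~\ref{as:U}(i),
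\[
[\nabla w]_{\theta;B_y}+[\log\rho_m]_{\theta;B_y}\le Cw(y)^C,
\]
with $C$ independent of $c_1$ and $A_1$. We fix $A_1$ large and then $c_1$ small so that, in addition,
\begin{equation}\label{eq:holder}
r(y)^\theta\,[\log\rho_m]_{\theta;B_y}\le1\qquad\text{for all }y\text{ and }m .
\end{equation}

\paragraph{Tangent vectors.}
Let $\mathcal H_m$ be the space of $\zeta\in H^1_{\mathrm{loc}}(\R^n)$ with $\nabla\zeta\in L^2(\mu_m)$. By the Poincar\'e inequality of Lemma~\ref{lem:poincare} and the Riesz representation theorem, there are $\phi_{m,1},\dots,\phi_{m,d}\in\mathcal H_m$, unique up to constants, such that
\begin{equation}\label{eq:weak}
\langle\nabla\phi_{m,i},\nabla\zeta\rangle=\int s_{m,i}\,\zeta\,d\mu_m\qquad(\zeta\in\mathcal H_m).
\end{equation}
These are the Wasserstein score functions of \cite{LZ}. Define
\[
L_mu=\sum_{i=1}^du_i\nabla\phi_{m,i},\qquad G_m=L_m^*L_m .
\]
For $\phi\in C^1(\R^n)$ and $0<\gamma\le1$, let
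\[
H_\gamma[\phi](y)=\sup_{0<|z|\le r(y)}\frac{|\nabla\phi(y+z)-\nabla\phi(y)|}{|z|^\gamma}.
\]
We call $\phi$ \emph{regular at $m$} if $\phi$, $\nabla\phi$ and $H_{\theta/2}[\phi]$ are moderate and $\|H_\theta[\phi]\|_p\le C_p$ for every $p<\infty$.

\begin{lemma}\label{lem:regular}
The functions $\phi_{m,i}$ are $C^1$. If they are normalized by $\phi_{m,i}(f(0))=0$, then $\phi_{m,i}$ and $(\phi_{m',i}-\phi_{m,i})/|m'-m|$ are regular at $m$, uniformly over distinct $m,m'\in\Omega$.
\end{lemma}
\begin{proof}
Both functions solve a weighted Poisson equation with a moderate source. We bound all of their moments and then apply interior estimates on the balls $B_y$. See Appendix~\ref{app:regular}.
\end{proof}

\paragraph{Expansion of the displacement.}
The next proposition takes the place of the displacement assumptions in \cite{WLM1,WLM2}. The exponent in its third estimate is twice the relative exponent in its second.

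\begin{proposition}\label{prop:exp}
Let Assumptions~\ref{as:f} and~\ref{as:U} hold. For $m\in\Omega$ and $0<\eps\le\eps_0$ there are symmetric bilinear maps $\Gamma_{m,\eps}:\R^d\times\R^d\to\R^d$ such that, whenever $m+u,m'\in\Omega$, $|u|\le\eps$ and $|m'-m|\le\eps_0$,
\begin{gather}
cI\preceq G_m\preceq CI,\label{eq:P1}\\
\|g_m(u)-L_mu\|_2\le C|u|^{1+\theta},\label{eq:P2}\\
\bigl|G_m^{-1}L_m^*g_m(u)-u-\Gamma_{m,\eps}[u,u]\bigr|\le C\eps^{2\theta}|u|,\label{eq:P3}\\
|\Gamma_{m,\eps}|\le C\eps^{\theta-1},\qquad|\Gamma_{m',\eps}-\Gamma_{m,\eps}|\le C\eps^{\theta-1}|m'-m|.\label{eq:P4}
\end{gather}
\end{proposition}
\begin{proof}
We cut off the $\phi_{m,i}$ and smooth them at scale $\eps$. Lemma~\ref{lem:compare} then gives \eqref{eq:P2}. For \eqref{eq:P3}, we use the smoothed potentials a second time, as test functions in the identity $(\id+g_m(u))_\sharp\mu_m=\mu_{m+u}$. See Appendix~\ref{app:exp}.
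\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $h>0$. We first work at $m=m_\beta$ and omit this subscript. Put $z=m_\alpha-m_\beta$ and $u_j=m_{\beta_j}-m_\beta$. Let $P$ be the orthogonal projection onto the range of $L$, let $Q=I-P$, and set $\ell(u)=G^{-1}L^*g(u)$. By \eqref{eq:P1} and \eqref{eq:P2},
\begin{equation}\label{eq:split}
Pg(u)=L\ell(u),\qquad\|g(u)\|_2\le C|u|,\qquad\|Qg(u)\|_2\le C|u|^{1+\theta}.
\end{equation}
The normalized covariance operator $F=\frac{d+2}{\delta^2}F_{f_\sharp\beta}$ therefore satisfies $\|QFP\|\le C\delta^\theta$ and $\|QFQ\|\le C\delta^{2\theta}$. Moreover,
\[
PFP=LML^*,\qquad M=\frac{d+2}{K\delta^2}\sum_{j=1}^K\ell(u_j)\ell(u_j)^\top .
\]

By \eqref{eq:P3} with $\eps=\delta$, we have $\ell(u_j)=u_j+\Gamma_{m,\delta}[u_j,u_j]+O(\delta^{1+2\theta})$, and the middle term is $O(\delta^{1+\theta})$. The part of $M$ that is cubic in the $u_j$ is a contraction of $\Gamma_{m,\delta}$ with $\frac{d+2}{K\delta^2}\sum_ju_j^{\otimes3}$. It is thus $O(\delta^{\theta-1}\cdot\delta\eta_3)$, and
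\begin{equation}\label{eq:M}
M=\widehat C_\beta+O(\eta_3\delta^\theta+\delta^{2\theta}).
\end{equation}
For small $\delta$, Assumption~\ref{as:sample} gives $M\succeq\frac14I$, so $PFP\succeq cP$.

Lemma~\ref{lem:trunc} now applies with $t=\delta^\theta$. Since $L$ is injective, $L^*(LML^*)^\dagger L=M^{-1}$. Together with \eqref{eq:split}, this yields
\[
q_\beta:=\langle g(z),F^\dagger_{(d)}g(z)\rangle=\ell(z)^\top M^{-1}\ell(z)+O(\delta^{2\theta}h^2+\delta^\theta h^{2+\theta}).
\]
Insert \eqref{eq:M} and \eqref{eq:P3} with $\eps=h$, and use $2\delta^\theta h^\theta\le\delta^{2\theta}+h^{2\theta}$. We obtain
\[
q_\beta=z^\top\widehat C_\beta^{-1}z+2z^\top\widehat C_\beta^{-1}\Gamma_{m_\beta,h}[z,z]
+O\bigl(h^2(h^{2\theta}+\delta^{2\theta}+\eta_3\delta^\theta)\bigr).
\]
The same formula holds for $q_\alpha$, with $\alpha$ in place of $\beta$ and $-z$ in place of $z$.

The average $\frac12(q_\alpha+q_\beta)$ is $\frac{\delta^2}{d+2}\dwm^2(f_\sharp\alpha,f_\sharp\beta)$, and the average of the two leading terms is $\frac{\delta^2}{d+2}d_M^2(m_\alpha,m_\beta)$. Both $\widehat C_\alpha^{-1}$ and $\widehat C_\beta^{-1}$ are within $2\eta_2$ of $I$. By \eqref{eq:P4}, the average of the remaining explicit terms is
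\[
z^\top\bigl(\widehat C_\beta^{-1}\Gamma_{m_\beta,h}-\widehat C_\alpha^{-1}\Gamma_{m_\alpha,h}\bigr)[z,z]=O(h^{3+\theta}+\eta_2h^{2+\theta}).
\]
As $h^{3+\theta}\le h^{2+2\theta}$, this proves \eqref{eq:main}. Finally, $\frac{\delta^2}{d+2}d_M^2(m_\alpha,m_\beta)=h^2+O(\eta_2h^2)$, which gives \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
The preceding proof uses only \eqref{eq:P1}--\eqref{eq:P4} and the Hilbert space structure. By Taylor's theorem, the vectors $f(m+u)-f(m)\in\R^n$ satisfy these estimates with $\theta=1$, $L_m=J_f(m)$ and $\Gamma_{m,\eps}=\frac12J_f(m)^{-1}D^2f(m)$. Hence \eqref{eq:main} also holds with $d_M(f(m_\alpha),f(m_\beta))$ in place of $\dwm$. Subtract the two estimates.
\end{proof}

\begin{remark}
Assumption~B of \cite{WLM2} implies \eqref{eq:P1}--\eqref{eq:P4} with $\theta=1$, but it can fail under our hypotheses. For Gaussian translates on $\R$ and increasing $f$, one has $g_m(u)\circ f=f(\cdot+u)-f$. Taking fourth differences in $u$ shows that a cubic expansion with remainder $O(u^4)$ forces $f\in H^4_{\mathrm{loc}}$. So Theorem~\ref{thm:main} cannot be obtained by verifying that assumption, even for $\theta=1$.
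\end{remark}

\section{Sharpness of the error terms}\label{sec:sharp}

We examine the dependence on $h$ and on $\delta$ separately, in examples that can be computed exactly. Let $d=n\ge1$, let $\Omega$ be the open unit ball, and let $\E(m)=\mathcal N(m,I)$. Give each base point $m$ the neighbors $m+u$ with $u\in\{-t,t\}^n$, where $t=\delta/\sqrt{n+2}$. Then $\eta_2=\eta_3=0$. We take $f(x)=(f_1(x_1),x_2,\dots,x_n)$ and set
\[
\Err=\frac{\delta^2}{n+2}\dwm^2(f_\sharp\alpha,f_\sharp\beta)-h^2,\qquad
\Err_M=\frac{\delta^2}{n+2}d_M^2(f(m_\alpha),f(m_\beta))-h^2 .
\]

\begin{proposition}\label{prop:sharp}
Fix $\theta\in(0,1]$. For $\omega\ge1$, let $f_1(x)=x+\frac12\omega^{-1-\theta}\sin\omega x$. Then $f$ satisfies Assumption~\ref{as:f} with $A=4$. There is $c>0$ such that, for $m_\alpha=0$, $m_\beta=he_1$ and all large $\omega$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $h=2\pi/\omega$, then $\lim_{\delta\to0}|\Err|\ge ch^{2+2\theta}$ and $\lim_{\delta\to0}|\Err_M|\ge ch^{2+\theta}$;
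\item if $t=\pi/(2\omega)$, then $\lim_{h\to0}|\Err|/h^2\ge c\delta^{2\theta}$.
\end{enumerate}
Moreover, for $f_1(x)=x+x^3$ and $m_\beta=-m_\alpha=\frac h2e_1$,
\begin{equation}\label{eq:cubic}
\lim_{\delta\to0}\Err=-\tfrac{11}{17}h^4+O(h^6).
\end{equation}
\end{proposition}

Thus neither exponent $2\theta$ in Theorem~\ref{thm:main} can be increased, in any dimension, and the Euclidean distance does not satisfy the same bound. By \eqref{eq:cubic}, additional smoothness does not raise the order beyond four.

\begin{proof}
Put $b=\frac12\omega^{-\theta}$. For the oscillating map, $f_1'=1+b\cos\omega x\in[\frac12,\frac32]$ and
\[
|f_1'(x)-f_1'(x')|\le b\min\{2,\omega|x-x'|\}\le|x-x'|^\theta .
\]
This verifies Assumption~\ref{as:f}.

In all cases $y\mapsto f(f^{-1}(y)+u)$ acts by an increasing function in each coordinate. It is therefore the gradient of a convex function, and $g_m(u)\circ f=f(\cdot+u)-f$. We compute in the variable $x$. Define $p_t,q_t$ by
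\[
f_1(x\pm t)-f_1(x)=t\bigl(\pm p_t(x)+q_t(x)\bigr).
\]
Averaging over the signs of $u$ shows that $t^{-2}F_{\mu_m}$ is block diagonal with respect to the $n$ components of a vector field. Its first block is $p_t\otimes p_t+q_t\otimes q_t$, and each other block is the projection onto constants. In each regime below $\|q_t\|_2$ is small and $\|p_t\|_2$ is bounded below, so truncation removes exactly the second eigenvalue of the first block. The displacement between the two endpoints has only a first component.

As $t\to0$, we have $p_t\to f_1'$ and $q_t\to0$ in $L^2$. With $X\sim\mathcal N(m_1,1)$, the normalized endpoint term for the displacement $\pm he_1$ tends to
\begin{equation}\label{eq:limit}
\left(\frac{\mathbb E\bigl[f_1'(X)\,(f_1(X\pm h)-f_1(X))\bigr]}{\mathbb E\bigl[f_1'(X)^2\bigr]}\right)^2 .
\end{equation}
We also use $|\mathbb Ee^{ik\omega X}|\le e^{-\omega^2/2}$ for integers $k\ne0$.

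(i) Here $f_1(x\pm h)-f_1(x)=\pm h$. By \eqref{eq:limit}, as $\omega\to\infty$,
\[
\lim_{\delta\to0}\Err=h^2\bigl((1+b^2/2)^{-2}-1+O(e^{-\omega^2/2})\bigr)=-(1+o(1))\,b^2h^2 .
\]
Since $f_1'(0)=f_1'(h)=1+b$, we also have $\lim_{\delta\to0}\Err_M=h^2((1+b)^{-2}-1)$. Both claims follow from $b=\frac12(h/2\pi)^\theta$.

(ii) Here $p_t=1+\frac{2b}\pi\cos\omega x$ and $q_t=-\frac{2b}\pi\sin\omega x$. At $m=0$ these functions are orthogonal by parity. The top eigenvalue of the first block is simple, so as $h\to0$ both endpoint terms, divided by $h^2$, tend to
\[
\frac{\langle f_1',p_t\rangle^2}{\|p_t\|_2^4}
=\Bigl(\frac{1+b^2/\pi}{1+2b^2/\pi^2}\Bigr)^2+O(e^{-\omega^2/2})
=1+\Bigl(\frac{2(\pi-2)}{\pi^2}+o(1)\Bigr)b^2 .
\]
The claim follows because $b$ is a constant multiple of $\delta^\theta$.

For \eqref{eq:cubic}, the two endpoint terms agree by symmetry. Write $X=Z-h/2$ with $Z$ standard normal. Let $Y=1+3Z^2$, so that $\mathbb EY=4$ and $\mathbb EY^2=34$. Then
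\[
f_1(X+h)-f_1(X)=h\bigl(Y+\tfrac14h^2\bigr),\qquad f_1'(X)=Y-3hZ+\tfrac34h^2 .
\]
Hence \eqref{eq:limit} equals $h^2\bigl(\frac{34+4h^2}{34+15h^2}\bigr)^2+O(h^6)=h^2-\frac{11}{17}h^4+O(h^6)$.
\end{proof}

\begin{example}[Truncation is necessary]\label{ex:trunc}
Let $n=d=1$ and $f(x)=x+x^3$, and take any neighborhood with at least three distinct nonzero offsets $u_j$. Then $g_m(u)\circ f=u(1+3x^2)+3u^2x+u^3$ is the image of $V(u)=(u,u^2,u^3)^\top$ under an injective linear map. The matrix $M=\frac1K\sum_jV(u_j)V(u_j)^\top$ is invertible. With the full pseudo-inverse, Cauchy--Schwarz gives
\[
\langle g_m(\pm h),F_{\mu_m}^\dagger g_m(\pm h)\rangle=V(\pm h)^\top M^{-1}V(\pm h)\ge h^6/M_{33}\ge(h/\delta)^6 .
\]
The normalized distance would therefore diverge as $\delta\to0$ with $h$ fixed.
\end{example}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

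The min--max principle gives $\lambda_d\ge c_0$ and $\lambda_{d+1}\le C_0t^2$, so there is a gap for small $t$. Let $\Pi$ be the projection onto the top $d$ eigenvectors, and let $X=F^\dagger_{(d)}$. Then $\|X\|\le1/c_0$, $FX=XF=\Pi$ and $X=\Pi X\Pi$. Since $\|QF\|\le Ct$, we get
\[
\|Q\Pi\|=\|QFX\|\le Ct,\qquad\|QXP\|\le Ct,\qquad\|QXQ\|\le Ct^2 .
\]
Both $P$ and $\Pi$ have rank $d$. Hence the positive semidefinite operator $P-P\Pi P$ has trace $d-\operatorname{tr}(P\Pi)=\operatorname{tr}(\Pi Q\Pi)\le Ct^2$. It follows that
\[
(PXP)(PFP)=P\Pi P-(PXQ)(QFP)=P+O(t^2)
\]
in operator norm. Multiplying by $(PFP)^\dagger$ gives $PXP=(PFP)^\dagger+O(t^2)$. The claim follows by expanding $\langle g,Xg\rangle$ with $g=Pg+Qg$. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Steps 1--3 prove the following statement. Suppose that $\sigma$ is moderate and that $\phi\in\mathcal H_m$ solves
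\begin{equation}\label{eq:poisson}
-\dv(\rho_m\nabla\phi)=\sigma\rho_m
\end{equation}
in the sense of distributions. Then $\phi\in C^1$ and $\phi-\phi(f(0))$ is regular at $m$, with constants controlled by those for $\sigma$.

By Lemma~\ref{lem:poincare}, we may test \eqref{eq:poisson} with any element of $\mathcal H_m$. We normalize $\phi$ to have median zero. This is harmless: once $\phi$ is known to be moderate, $|\phi(f(0))|\le C$.

\emph{Step 1: moments.}
Fix an integer $k\ge0$, and put $p=2k+\frac32$ and $q=p/(k+1)\in[\frac32,2)$. For $b>0$ let $\phi_b=\max\{-b,\min\{\phi,b\}\}$. Apply Lemma~\ref{lem:poincare} with exponent $q$ to $|\phi_b|^k\phi_b$, and test \eqref{eq:poisson} with $\phi_b^{2k+1}$. This gives
\[
\|\phi_b\|_p^{2k+2}\le C_k\int\phi_b^{2k}|\nabla\phi_b|^2\,d\mu_m
=\frac{C_k}{2k+1}\int\sigma\phi_b^{2k+1}\,d\mu_m\le C_k\|\sigma\|_{2p}\|\phi_b\|_p^{2k+1}.
\]
Letting $b\to\infty$, and using that $k$ is arbitrary, we get $\|\phi\|_p\le C_p$ for all $p<\infty$.

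\emph{Step 2: pointwise bounds.}
Fix $y$ and rescale $B_y$ to $B(0,8)$ by setting $\tilde\phi(z)=\phi(y+r(y)z)$. By \eqref{eq:holder}, Lemma~\ref{lem:interior} applies to $\tilde\phi$, with coefficient $\rho_m(y+r(y)z)/\rho_m(y)$ and source $r(y)^2\sigma(y+r(y)z)$. Put
\[
Z(y)=\|\tilde\phi\|_{L^2(B(0,8))}+\sup_{B_y}|\sigma| .
\]
On $B_y$ we have $\rho_m\ge c\rho_m(y)$, and Assumptions~\ref{as:f} and~\ref{as:U}(ii) give $\rho_m(y)\ge e^{-Cw(y)^a}$. For every $p\ge2$, Step~1 therefore gives
\[
\|\tilde\phi\|_{L^2(B(0,8))}\le C\bigl(r(y)^n\rho_m(y)\bigr)^{-1/p}\|\phi\|_p\le C_p\,e^{Cw(y)^a/p},
\]
where the constant in the exponent does not depend on $p$. Together with \eqref{eq:scale}, this shows that $Z$ is moderate. Undoing the scaling costs only powers of $1/r$, which are moderate. Hence $\phi$, $\nabla\phi$ and $H_{\theta/2}[\phi]$ are moderate. If $\theta<1$, so is $H_\theta[\phi]$.

\emph{Step 3: the case $\theta=1$.}
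Lemma~\ref{lem:interior} now gives
\[
r(y)^{-n}\int_{B(y,6r(y))}|D^2\phi|^p\le C_p\bigl(Z(y)/r(y)^2\bigr)^p .
\]
Let $y'\in B(y,2r(y))$ and $|z|\le r(y')$. Then $B(y',|z|)\subset B(y,6r(y))$. Morrey's inequality on $B(y',|z|)$, with exponent $n+1$, yields
\[
H_1[\phi](y')^{n+1}\le C\,\mathcal M\bigl(\mathbf 1_{B(y,6r(y))}|D^2\phi|^{n+1}\bigr)(y'),
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. For $p>n+1$, the maximal inequality gives
\[
r(y)^{-n}\int_{B(y,2r(y))}H_1[\phi](y')^p\,dy'\le C_p\bigl(Z(y)/r(y)^2\bigr)^p .
\]
Integrate against $\rho_m(y)\,dy$. The right side has integral at most $C_p$. On the left, fix $y'$ and keep only $y\in B(y',r(y'))$. By \eqref{eq:scale} and \eqref{eq:holder}, these $y$ satisfy $y'\in B(y,2r(y))$ and $r(y)^{-n}\rho_m(y)\ge c\,r(y')^{-n}\rho_m(y')$. Fubini's theorem then gives $\|H_1[\phi]\|_p\le C_p$.

\emph{Step 4: application.}
The function $\phi_{m,i}$ solves \eqref{eq:poisson} with the moderate source $s_{m,i}$, so it is regular at $m$. For the difference quotient, let $\lambda=\log(\rho_{m'}/\rho_m)$. The Jacobian determinant cancels in this ratio, so $\lambda$ is $C^1$, and
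\[
|\nabla\lambda|+|s_{m'}-s_m|\le Cw^C|m'-m| .
\]
For $\zeta\in C_c^\infty$, test \eqref{eq:weak} at $m'$ with $\zeta e^{-\lambda}$. We get
\[
\int\nabla\phi_{m',i}\cdot\nabla\zeta\,d\mu_m=\int\bigl(s_{m',i}+\nabla\lambda\cdot\nabla\phi_{m',i}\bigr)\zeta\,d\mu_m .
\]
So the difference quotient solves \eqref{eq:poisson} with
\[
\sigma=\frac{s_{m',i}-s_{m,i}+\nabla\lambda\cdot\nabla\phi_{m',i}}{|m'-m|}.
\]
Since $\nabla\phi_{m',i}$ is moderate, this source is moderate uniformly in $m,m'$, and the quotient lies in $\mathcal H_m$. It vanishes at $f(0)$, so it is regular at $m$. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Fix $m$ and omit it from the notation. The letter $H$ denotes a function, possibly depending on $\eps$ and changing from line to line, with $H\ge1$ and $\|H\|_p\le C_p$ for every $p<\infty$. Products of such functions have the same property.

\emph{Step 1: proof of \eqref{eq:P1}.}
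The upper bound holds because the $\nabla\phi_i$ are moderate. For the lower bound, take $\zeta=u\cdot s$ in \eqref{eq:weak}. Since $|\nabla\zeta|\le Cw^C|u|$, Assumption~\ref{as:U}(iii) gives
\[
A^{-1}|u|^2\le\|u\cdot s\|_2^2=\langle Lu,\nabla\zeta\rangle\le C|u|\,\|Lu\|_2 .
\]

\emph{Step 2: smoothing.}
Fix a smooth $\chi_0:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let $\kappa_\eps$ be a standard mollifier supported in $B(0,\eps)$. Define
\[
R=\Bigl(\frac4{c_*}\log\frac1\eps\Bigr)^{1/a},\qquad\chi=\chi_0(w/R),\qquad
\phi^\eps=\kappa_\eps*(\chi\phi),\qquad\mathcal D=\{w\le4R\}.
\]
The operation $\phi\mapsto\phi^\eps$ is linear and does not depend on $m$. For small $\eps$ we have $R\ge1$ and $r\ge2\eps^{1/2}$ on the compact set $\mathcal D$. By \eqref{eq:scale}, $\phi^\eps$ is supported in $\mathcal D$.

We claim that, if $\phi$ is regular at $m$, then
\begin{gather}
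|\phi^\eps|+|\nabla\phi^\eps|+\eps^{1-\theta}|D^2\phi^\eps|\le H,\label{eq:S1}\\
|\nabla\phi^\eps(y+z)-\nabla\phi^\eps(y)|\le H(y)(\eps+|z|)^\theta\qquad(y\in\mathcal D,\ |z|\le\eps^{1/2}),\label{eq:S2}\\
\|\nabla\phi^\eps-\nabla\phi\|_2\le C\eps^\theta,\label{eq:S3}\\
\|\nabla\phi^\eps\|_\infty\le C\eps^{-1/4},\qquad\|D^2\phi^\eps\|_\infty\le C\eps^{\theta/4-1}.\label{eq:S4}
\end{gather}
Indeed, $|\nabla\chi|$ and $[\nabla\chi]_{\theta;B_y}$ are bounded by $Cw^C$. So $\chi\phi$ is regular at $m$, uniformly in $\eps$. For $y\in\mathcal D$, $|z|\le\eps^{1/2}$ and $\gamma\in\{\theta/2,\theta\}$, we have
\begin{gather*}
|\nabla\phi^\eps(y+z)-\nabla(\chi\phi)(y)|\le H_\theta[\chi\phi](y)\,(\eps+|z|)^\theta,\\
|D^2\phi^\eps(y)|=\Bigl|\int\bigl(\nabla(\chi\phi)(y-z')-\nabla(\chi\phi)(y)\bigr)\nabla\kappa_\eps(z')^\top dz'\Bigr|
\le CH_\gamma[\chi\phi](y)\,\eps^{\gamma-1}.
\end{gather*}
Also $\phi^\eps$ and $\nabla\phi^\eps$ are moderate, uniformly in $\eps$, by \eqref{eq:scale}. These facts give \eqref{eq:S1}, \eqref{eq:S2}, and $\|\nabla\phi^\eps-\nabla(\chi\phi)\|_2\le C\eps^\theta$. The function $\nabla(\chi\phi)-\nabla\phi$ is moderate and vanishes where $w\le R$. By \eqref{eq:tail}, its $L^2$ norm is at most $C\mu(w>R)^{1/4}\le C\eps$, which proves \eqref{eq:S3}. Finally, on $\mathcal D$ a moderate function is bounded by $C_\tau\eps^{-\tau}$ for every $\tau>0$. Using this with $\gamma=\theta/2$ gives \eqref{eq:S4}.

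\emph{Step 3: an approximate transport map.}
Let $|u|\le\eps$ and $0\le t\le1$. Put
\[
v=\sum_iu_i\nabla\phi_i^\eps,\qquad S_t=\id+tv,\qquad S=S_1,\qquad j_t=\frac{\rho\circ S_t}{\rho}\det(I+tDv).
\]
By \eqref{eq:S4}, for small $\eps$ we have $|v|\le\eps^{1/2}$ and $|Dv|\le\frac12$. Thus $S_t$ is a diffeomorphism, and a change of variables gives $(S_t)_\sharp(j_t\mu)=\mu$. Outside $\mathcal D$ we have $v=0$ and $j_t=1$. On $\mathcal D$, \eqref{eq:holder} gives $|\log\rho\circ S_t-\log\rho|\le(|v|/r)^\theta\le1$. Hence $c\le j_t\le C$, and so
\begin{equation}\label{eq:equiv}
c\mu\le(S_t)_\sharp\mu\le C\mu .
\end{equation}
By \eqref{eq:S1}, $|v|\le H|u|\le H\eps$ and $|Dv|\le H\eps^\theta$. With \eqref{eq:S2}, this gives
\begin{equation}\label{eq:small}
|j_t-1|\le H\eps^\theta,\qquad|\nabla\phi_i^\eps\circ S_t-\nabla\phi_i^\eps|\le H\eps^\theta,\qquad|v\circ S_t-v|\le H|u|\eps^\theta .
\end{equation}
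Let $\Xi\in L^2(\mu)$ be a tensor field of order $l\in\{1,2\}$. Using $(S_t)_\sharp(j_t\mu)=\mu$, then \eqref{eq:equiv} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:shift}
\Bigl|\int(\Xi\circ S_t-\Xi)\cdot v^{\otimes l}\,d\mu\Bigr|
=\Bigl|\int(\Xi\circ S_t)\cdot\bigl(v^{\otimes l}-j_t\,(v\circ S_t)^{\otimes l}\bigr)d\mu\Bigr|
\le C\|\Xi\|_2\,|u|^l\eps^\theta .
\end{equation}
No derivative of $\Xi$ appears in this bound.

\emph{Step 4: proof of \eqref{eq:P2}.}
Let $\zeta\in C_c^\infty$. By \eqref{eq:shift} with $\Xi=\nabla\zeta$, and by \eqref{eq:S3},
\begin{equation}\label{eq:testS}
\int\zeta\,d(S_\sharp\mu-\mu)=\int_0^1\langle\nabla\zeta\circ S_t,v\rangle\,dt
=\langle\nabla\zeta,Lu\rangle+O\bigl(|u|\eps^\theta\|\nabla\zeta\|_2\bigr).
\end{equation}
The function $\rho_{m+u}/\rho-1-u\cdot s$ has mean zero under $\mu$. By Taylor's formula and \eqref{eq:param}, its $L^3$ norm is $O(|u|^2)$. When integrating it against $\zeta$, we may subtract a median of $\zeta$ and use Lemma~\ref{lem:poincare} with $q=\frac32$. With \eqref{eq:weak}, this gives
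\begin{equation}\label{eq:testmu}
\int\zeta\,d(\mu_{m+u}-\mu)=\langle\nabla\zeta,Lu\rangle+O\bigl(|u|^2\|\nabla\zeta\|_2\bigr).
\end{equation}
Subtract \eqref{eq:testS} from \eqref{eq:testmu}. By \eqref{eq:equiv}, Lemma~\ref{lem:compare} applies with $\lambda=C|u|\eps^\theta$. Writing $g=g_m(u)$ and using \eqref{eq:S3} again, we conclude that
\begin{equation}\label{eq:first}
\|g-v\|_2+\|g-Lu\|_2\le C|u|\eps^\theta .
\end{equation}
The choice $\eps=|u|$ proves \eqref{eq:P2}.

\emph{Step 5: proof of \eqref{eq:P3}.}
Fix $i$, and put $\psi=\phi_i^\eps$ and $T=\id+g$. We compute $\int(\psi\circ T-\psi)\,d\mu$ in two ways. First, $T_\sharp\mu=\mu_{m+u}$. Taylor's formula in the parameter, \eqref{eq:param}, \eqref{eq:weak} and \eqref{eq:S1} give
\begin{equation}\label{eq:way1}
\int(\psi\circ T-\psi)\,d\mu=\langle\nabla\psi,Lu\rangle+\frac12\int\psi\,D_m^2\rho_m[u,u]\,dy+O(|u|^3).
\end{equation}
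Second, we pass through $S$. Taylor's formula in space gives
\begin{align}
\int(\psi\circ T-\psi\circ S)\,d\mu
&=\langle\nabla\psi\circ S,g-v\rangle+O\bigl(\|D^2\psi\|_\infty\|g-v\|_2^2\bigr)\notag\\
&=\langle\nabla\psi,g-v\rangle+O(|u|\eps^{2\theta}).\label{eq:way2}
\end{align}
Here we used \eqref{eq:small}, \eqref{eq:first}, and the bound $|u|\,\|D^2\psi\|_\infty\le C$ from \eqref{eq:S4}. Next, $\|D^2\psi\|_2\le C\eps^{\theta-1}$ by \eqref{eq:S1}. So \eqref{eq:shift} with $\Xi=D^2\psi$ gives
\begin{align}
\int(\psi\circ S-\psi)\,d\mu
&=\langle\nabla\psi,v\rangle+\int_0^1(1-t)\int(D^2\psi\circ S_t)[v,v]\,d\mu\,dt\notag\\
&=\langle\nabla\psi,v\rangle+\frac12\int D^2\psi[v,v]\,d\mu+O(|u|^2\eps^{2\theta-1}).\label{eq:way3}
\end{align}
All three remainders are $O(|u|\eps^{2\theta})$. Define a symmetric bilinear map $\mathcal B_{m,\eps}$ whose $i$th component has coefficients
\begin{equation}\label{eq:B}
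(\mathcal B_{m,\eps})^i_{kl}=\frac12\int\Bigl(\phi_{m,i}^\eps\,\partial_{m_k}\partial_{m_l}\rho_m
-D^2\phi_{m,i}^\eps\bigl[\nabla\phi_{m,k}^\eps,\nabla\phi_{m,l}^\eps\bigr]\rho_m\Bigr)dy .
\end{equation}
Equating \eqref{eq:way1} with the sum of \eqref{eq:way2} and \eqref{eq:way3} yields
\[
\langle\nabla\phi_i^\eps,g-Lu\rangle=\mathcal B^i_{m,\eps}[u,u]+O(|u|\eps^{2\theta}).
\]
By \eqref{eq:S3} and \eqref{eq:first}, replacing $\nabla\phi_i^\eps$ by $\nabla\phi_i$ on the left costs another $O(|u|\eps^{2\theta})$. Therefore
\[
L^*g=Gu+\mathcal B_{m,\eps}[u,u]+O(|u|\eps^{2\theta}).
\]
This is \eqref{eq:P3}, with $\Gamma_{m,\eps}=G_m^{-1}\mathcal B_{m,\eps}$.

\emph{Step 6: proof of \eqref{eq:P4}.}
From \eqref{eq:B}, \eqref{eq:S1} and \eqref{eq:param} we get $|\mathcal B_{m,\eps}|\le C\eps^{\theta-1}$. By Lemma~\ref{lem:regular}, $\phi_{m',i}=\phi_{m,i}+|m'-m|\xi_i$ with $\xi_i$ regular at $m$. Hence $\phi_{m',i}^\eps=\phi_{m,i}^\eps+|m'-m|\xi_i^\eps$, and $\xi_i^\eps$ satisfies \eqref{eq:S1}. By \eqref{eq:param},
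\[
\bigl\|(D_m^l\rho_{m'}-D_m^l\rho_m)/\rho_m\bigr\|_4\le C|m'-m|\qquad(l=0,2).
\]
Change $m$ to $m'$ one factor at a time in \eqref{eq:B} and in $(G_m)_{ik}=\int\nabla\phi_{m,i}\cdot\nabla\phi_{m,k}\,\rho_m\,dy$. H\"older's inequality with respect to $\mu_m$ gives
\[
|\mathcal B_{m',\eps}-\mathcal B_{m,\eps}|\le C\eps^{\theta-1}|m'-m|,\qquad|G_{m'}-G_m|\le C|m'-m| .
\]
Together with \eqref{eq:P1}, these bounds prove \eqref{eq:P4}. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

The bounds \eqref{eq:tail} and \eqref{eq:param}, Lemma~\ref{lem:poincare}, the definition of $L_m$, and \eqref{eq:testmu} use neither the bound on $J_f^{-1}$ nor the H\"older condition. They therefore remain valid. By compactness, it suffices to prove the theorem along sequences for which $m_\alpha,m_\beta\to m_0\in\Omega$ and $\delta\to0$. In this proof constants may depend on $f$ and $m_0$, but not on the small number $\tau>0$ chosen below.

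If $L_{m_0}u=0$, then $u\cdot s_{m_0}=0$ by \eqref{eq:weak}, so $u=0$ by Assumption~\ref{as:U}(iii). Thus $L_{m_0}$ is injective. By Lemma~\ref{lem:poincare}, we can choose $\psi_i\in C_c^\infty$ such that $\Lambda u=\sum_iu_i\nabla\psi_i$ satisfies $\|\Lambda-L_{m_0}\|\le\tau$. We claim that
\begin{equation}\label{eq:usc}
\limsup_{m\to m_0}\|\Lambda-L_m\|_{\R^d\to L^2(\mu_m)}\le\tau .
\end{equation}

Let $m_k\to m_0$. There are unit vectors $u_k$ and functions $\zeta_k\in\mathcal H_{m_k}$, with median zero and $\|\nabla\zeta_k\|_{L^2(\mu_{m_k})}\le1$, such that
\[
\|\Lambda-L_{m_k}\|=\int\bigl(\nabla\zeta_k\cdot\Lambda u_k-\zeta_k\,u_k\cdot s_{m_k}\bigr)d\mu_{m_k}.
\]
The functions $\rho_{m_k}$ and $s_{m_k}$ converge locally uniformly, and $\rho_{m_0}$ is continuous and positive. By Lemma~\ref{lem:poincare}, the norms $\|\zeta_k\|_{L^{3/2}(\mu_{m_k})}$ are bounded. Along a subsequence, therefore, $u_k\to u$ and $\zeta_k\rightharpoonup\zeta$ in $H^1_{\mathrm{loc}}$, with $\|\nabla\zeta\|_{L^2(\mu_{m_0})}\le1$. The field $\Lambda u_k$ has a fixed compact support. By H\"older's inequality and \eqref{eq:tail}, the integral over $\{w>R\}$ tends to zero as $R\to\infty$, uniformly in $k$. So the integrals converge to $\langle\nabla\zeta,(\Lambda-L_{m_0})u\rangle_{L^2(\mu_{m_0})}\le\tau$. This proves \eqref{eq:usc}.

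Now define $S_t$ and $j_t$ as in Step~3 of Appendix~\ref{app:exp}, with $v=\Lambda u$. The $\psi_i$ are fixed, and the functions $\log\rho_m$ are equicontinuous on compact sets. As $(m,u)\to(m_0,0)$, we thus have $Dv\to0$, $j_t\to1$ and $|v\circ S_t-v|=o(|u|)$, uniformly in $y$ and $t$. Hence \eqref{eq:equiv} holds with constants $\frac12$ and $2$, and \eqref{eq:shift} holds for $l=1$ with $o(1)$ in place of $\eps^\theta$. By \eqref{eq:usc}, \eqref{eq:testS} holds with $\tau$ in place of $\eps^\theta$. Combining it with \eqref{eq:testmu} and Lemma~\ref{lem:compare}, we get, for small $\tau$ and $(m,u)$ near $(m_0,0)$,
\[
\|g_m(u)-\Lambda u\|_{L^2(\mu_m)}\le C\tau|u|,\qquad c|u|\le\|\Lambda u\|_{L^2(\mu_m)}\le C|u| .
\]

Finally, repeat the proof of Theorem~\ref{thm:main} with $\Lambda$ in place of $L$. Now $\ell(u)=u+O(\tau|u|)$, $\|Qg(u)\|_2\le C\tau|u|$ and $M=\widehat C_\beta+O(\tau)$. Lemma~\ref{lem:trunc} with $t=\tau$ gives $q_\beta=z^\top\widehat C_\beta^{-1}z+O(\tau h^2)$, and likewise at $\alpha$. Since $\tau$ is arbitrary, the theorem follows. \qed

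\section{Additional results}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $\nu_0=S_\sharp\mu$. By the Riesz representation theorem there is a vector field $b$ with $\|b\|_{L^2(\nu_0)}\le\lambda$ and $\nu-\nu_0=-\dv(b\nu_0)$. The curve $\nu_t=(1-t)\nu_0+t\nu$ solves the continuity equation with velocity $b\,d\nu_0/d\nu_t$. This velocity has $L^2(\nu_t)$ norm at most $\lambda/\sqrt{1-t}$. The $W_2$ length of such a curve is at most the time integral of that norm \cite[Theorem~8.3.1]{AGS}. Hence $W_2(\nu_0,\nu)\le2\lambda$.

Write $S=\nabla\Phi$, where $\frac12I\preceq D^2\Phi\preceq\frac32I$. The Legendre transform satisfies $\frac23I\preceq D^2\Phi^*\preceq2I$. So $\Delta(y,z)=\Phi(y)+\Phi^*(z)-y\cdot z$ obeys
\[
\tfrac13|z-S(y)|^2\le\Delta(y,z)\le|z-S(y)|^2 .
\]
The cost $\Delta$ differs from $\frac12|y-z|^2$ by functions of one variable, so $T_\mu^\nu$ minimizes it among couplings of $\mu$ and $\nu$. If $(Z_0,Z)$ is an optimal coupling of $\nu_0$ and $\nu$, then $(S^{-1}(Z_0),Z)$ is a competitor. Therefore $\frac13\|T_\mu^\nu-S\|_{L^2(\mu)}^2\le W_2^2(\nu_0,\nu)\le4\lambda^2$.
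\end{proof}

The proof of the next lemma is a variant of the Lyapunov argument of \cite{BBCG}.

\begin{lemma}\label{lem:poincare}
Let Assumption~\ref{as:U} hold, and let $f$ be a $C^1$ diffeomorphism with $|J_f(x)|\le A\langle x\rangle^A$. If $\zeta\in\mathcal H_m$ has median zero under $\mu_m$, then
\[
\|\zeta\|_q\le C_q\|\nabla\zeta\|_2\qquad(1\le q<2).
\]
Moreover, $\mathcal H_m/\R$ is a Hilbert space with norm $\|\nabla\zeta\|_2$, and $C_c^\infty$ is dense in $\mathcal H_m$ for the norm $\|\zeta\|_{3/2}+\|\nabla\zeta\|_2$.
\end{lemma}
\begin{proof}
By truncation and monotone convergence, we may assume that $\zeta$ is bounded. By Assumption~\ref{as:U}(ii), there is a fixed ball $B$ with
\[
1\le(x\cdot\nabla_xU-n)+C\mathbf 1_B .
\]
Let $Z=(|\zeta|^{q-1}\zeta)\circ f$, and let $\bar Z$ be its Lebesgue average over $B$. Multiply the inequality by $|Z-\bar Z|e^{-U}$ and integrate by parts, using $(x\cdot\nabla_xU-n)e^{-U}=-\dv(xe^{-U})$. There is no boundary term, since $Z$ is bounded and $e^{-U}$ decays faster than any power. The $L^1$ Poincar\'e inequality on $B$, where $|U|\le C$, then gives
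\[
\int|Z-\bar Z|\,d\E(m)\le C\int\langle x\rangle|\nabla Z|\,d\E(m).
\]
Zero is a median of $Z$, and a median minimizes the $L^1$ deviation. Hence
\[
\|\zeta\|_q^q\le C\int w^{A+1}|\zeta|^{q-1}|\nabla\zeta|\,d\mu_m
\le C\|w^{A+1}\|_{2q/(2-q)}\,\|\zeta\|_q^{q-1}\,\|\nabla\zeta\|_2 ,
\]
and the inequality follows from \eqref{eq:tail}.

The density $\rho_m$ is continuous and positive. So an $L^2(\mu_m)$ limit of gradients is an $L^2_{\mathrm{loc}}$ limit, and is again the gradient of a function in $H^1_{\mathrm{loc}}$. This proves completeness. For density, truncate $\zeta$, multiply by cutoffs that equal one on $B(0,R)$ and have gradient $O(1/R)$, and mollify.
\end{proof}

The last lemma records standard interior estimates: local boundedness, the Schauder estimate in divergence form, and the Calder\'on--Zygmund estimate.

\begin{lemma}[{\cite[Sections~8.3, 8.6, 8.11, 9.5 and 9.6]{GT}}]\label{lem:interior}
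Let $\varrho>0$ satisfy $\varrho(0)=1$ and $[\log\varrho]_{\theta;B(0,8)}\le1$. Let $\varphi\in H^1(B(0,8))$ be a weak solution of $-\dv(\varrho\nabla\varphi)=\sigma\varrho$, with $\sigma$ bounded. Put $Z=\|\varphi\|_{L^2(B(0,8))}+\|\sigma\|_{L^\infty(B(0,8))}$. Then
\[
\|\varphi\|_{C^{1,\gamma}(B(0,6))}\le C_\gamma Z\qquad(0<\gamma\le\theta,\ \gamma<1).
\]
If $\theta=1$, then also $\|\varphi\|_{W^{2,p}(B(0,6))}\le C_pZ$ for every $1<p<\infty$. The constants depend only on $n$, $\theta$ and the displayed exponent.
\end{lemma}

\end{document}
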